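\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof for Variance Reduced Adaptive Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang, Zhang and Cheng showed that variance reduction speeds up mirror descent
on nonsmooth nonconvex finite sums, even when the proximal function changes at
every step. We give a short, self-contained proof of their complexity theorem for
the algorithm SVRAMD, with the same assumptions and parameters and slightly
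smaller constants. Each step is split into two legs, which meet at the point that
the exact gradient would have produced. The sum of their squared lengths controls
the decrease of the objective, the generalized gradient and the variance all at
once. The proof needs no subgradients, no stability estimate for the proximal map
and no Lyapunov weights. It allows the proximal function to depend on the current
mini-batch, and a few more lines give the linear rate under the P-L condition.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the composite problem
\[
  \min_{x\in\X}\; F(x):=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
in which the components $f_i$ are smooth and need not be convex, while $h$ is
convex and need not be smooth. \citet{GLZ} analyzed stochastic mirror descent for
this problem with large batches. In Euclidean geometry, the SVRG estimator of
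\citet{JZ} lowers the cost, as \citet{Reddi} proved for ProxSVRG and
\citet{LL18,LL22} for ProxSVRG+.

\citet{LWZC} carried these gains over to adaptive mirror descent. Their algorithm
SVRAMD accepts any sequence of proximal functions with a common modulus of strong
convexity, so it includes step size schedules and the metrics of AdaGrad
\citep{DHS} and RMSProp. Their main result, Theorem~3 of that paper, says that
with mini-batches of size $b$ it finds an $\epsilon$-stationary point with
\begin{equation}
\label{eq:rate}
  O\left(\frac{n}{\epsilon\sqrt b}\wedge\frac{\sigma^2}{\epsilon^2\sqrt b}
  +\frac b\epsilon\right)
\end{equation}
gradient evaluations. The proof tracks three lengths: the step taken, the step
that the exact gradient would give, and the distance to the snapshot. Most of its
work lies in converting one of them into another. This suggests a question:
\textit{can a single quantity do the work of all three?}

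It can. Let $y_k$ be the current iterate, $y_{k+1}$ the next one, and $z_k$ the
point that the exact gradient would have produced. The quantity is
\begin{equation}
\label{eq:r}
  r_k=\|y_k-z_k\|^2+\|z_k-y_{k+1}\|^2 .
\end{equation}
Our contributions are as follows.
\begin{enumerate}
\item We derive \eqref{eq:rate} from three observations about $r_k$. Its first
term is a multiple of the stationarity measure. Up to the squared gradient error,
one step lowers $F$ by a multiple of $r_k$. And the distance to the snapshot,
which governs that error, is bounded by Cauchy--Schwarz along the path
$\cdots\to y_k\to z_k\to y_{k+1}\to\cdots$.
\item The same two lemmas give the linear rate under the P-L condition, which is
Theorem~4 of \citet{LWZC}.
\item Our descent inequality holds for every outcome of the sampling. Hence an
inexact snapshot gradient, or a metric computed from the current mini-batch,
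requires no further argument.
\end{enumerate}

\section{Additional Related Work}
\label{sec:related}

Two lines of analysis are close to ours. We describe what each needs and what we
take from it.

\subsection{Analyses of Euclidean Proximal SVRG}

The simplest earlier analysis that we know in the nonconvex Euclidean case is that
of \citet{LL22}, which streamlines \citet{LL18}. Comparing the stochastic update
with the exact proximal point is an idea from these works and from \citet{Reddi};
see also \citet{DLS} and, for convex problems, \citet{XZ}. Our
Lemma~\ref{lem:descent} is a variant of their one-step inequality. With step size
$\eta$, the nonconvex analyses apply a three-point inequality twice and pay for
the variance with the term
$(\frac1{2\eta}-\frac L2)\|y_{k+1}-y_k\|^2$. Accordingly \citet{LL18} take
$\eta=1/(6L)$, and \citet{LL22} take $\eta\le 1/((1+2K/\sqrt b)L)$ for rounds of
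length $K$. That term vanishes at $\eta=1/L$, which is the Euclidean case of the
theorem proved here. We do not use it, and the length $\|y_{k+1}-y_k\|$ never
enters our proof.

\subsection{Analyses with Bregman Divergences}

\citet{GLZ} supplied two tools for Bregman steps: an inner product inequality
obtained from the optimality conditions, and the Lipschitz dependence of the step
on the gradient. \citet{LWZC} use both, and then follow \citet{LL18} in handling
the distance to the snapshot by Young's inequality with step-dependent weights.
Table~\ref{tab:compare} lists what our proof removes. For recursive estimators,
which give different algorithms, see \citet{SpiderBoost} for a fixed Bregman
divergence and \citet{FM} for variable metrics.

Our remaining tools are also standard. Strongly convex majorants underlie
majorization-minimization \citep{Mairal}, and the minimum of the one we use defines
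the Bregman forward-backward envelope studied by \citet{FH}. The variance
computation \eqref{eq:var} is the usual one \citep{Lei,LL18}. Cutting the distance
to the snapshot into pieces, and absorbing the errors of a whole round into its
descent, are familiar from \citet{AH} and \citet{SpiderBoost} respectively. What
we have not found in earlier work is the routing of that distance through the
points $z_k$, which lets $r_k$ close the argument alone.

\begin{table}[t]
\caption{The original proof and the present one. Statement numbers attributed to
\citet{LWZC} refer throughout to the arXiv version.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{0.24\linewidth}p{0.36\linewidth}p{0.29\linewidth}}
\toprule
Task & \citet{LWZC} & This paper\\
\midrule
Descent in one step & Subgradient conditions (their Lemma 4)
  & Quadratic growth\\
Passing to the exact step & Stability of the proximal map (their Lemma 5), used twice
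  & Not needed\\
Inner product with the error & Splitting and a zero-mean claim
  & Young's inequality\\
Distance to the snapshot & Weights $2k-1$, re-indexing and a sign check
  & Cauchy--Schwarz\\
P-L case & Monotonicity of an auxiliary rational function
  & Bernoulli's inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup and Notations}
\label{sec:setup}

\subsection{Notations}

The norm is Euclidean, $\wedge$ and $\vee$ denote minimum and maximum, and
$[n]=\{1,\dots,n\}$. The set $\X\subseteq\mathbb R^d$ and the function
$h:\X\to\mathbb R$ are convex. For the initial point $y_1\in\X$ we put
$\Delta_F=F(y_1)-F^*$, where $F^*=\inf_\X F$, and suppose that
$0<\Delta_F<\infty$. For $\mathcal I\subseteq[n]$, the average of $\nabla f_i$
over $i\in\mathcal I$ is written $\nabla f_{\mathcal I}$. The Bregman divergence
of a differentiable function $\psi$ is
$B_\psi(u,y)=\psi(u)-\psi(y)-\langle\nabla\psi(y),u-y\rangle$.

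\subsection{Assumptions and Definitions for the Nonconvex Nonsmooth Problem}

At the iterate $y_k$, with proximal function $\psi_k$ and step size $\alpha$, the
mirror step in direction $v$ is
\[
  P_k(v)=\argmin_{u\in\X}\big\{\alpha\langle v,u\rangle+\alpha h(u)
  +B_{\psi_k}(u,y_k)\big\}.
\]
As usual the minimizer is taken to exist. Under Assumption~\ref{as:convex} this is
automatic if $\X$ is closed and $h$ is lower semicontinuous. The three assumptions
are those of \citet{LWZC}, with positive constants $m$, $L$ and $\sigma$.

\begin{assumption}
\label{as:convex}
Every $\psi_k$ is $m$-strongly convex:
$B_{\psi_k}(u,y)\ge\frac m2\|u-y\|^2$ for all $u,y$.
\end{assumption}

\begin{assumption}
\label{as:smooth}
For all $i$, $u$ and $y$, we have $\|\nabla f_i(u)-\nabla f_i(y)\|\le L\|u-y\|$.
\end{assumption}

\begin{assumption}
\label{as:variance}
For all $y$, we have
$\frac1n\sum_{i=1}^n\|\nabla f_i(y)-\nabla f(y)\|^2\le\sigma^2$.
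\end{assumption}

\begin{definition}
\label{def:G}
Let $z_k=P_k(\nabla f(y_k))$. The generalized gradient at step $k$ is
$G_k=(y_k-z_k)/\alpha$. A random iterate $y_{k^*}$ is $\epsilon$-stationary if
$\E\|G_{k^*}\|^2\le\epsilon$.
\end{definition}

\subsection{Assumptions and Definitions for the P-L Condition}

\begin{definition}
\label{def:PL}
The generalized Polyak--{\L}ojasiewicz (P-L) condition holds with constant $\mu>0$
if $\|G_k\|^2\ge2\mu\,(F(y_k)-F^*)$ at every step.
\end{definition}

Whenever this condition is used we also assume $L/(m^2\mu)\ge\sqrt n$, as
\citet{LWZC} do.

\subsection{Comparison Measure}

Cost is counted in calls to the stochastic first-order oracle (SFO), each of which
evaluates one $\nabla f_i$ at one point. Bounds written $O(\cdot)$ hold as
$\epsilon\to0$, uniformly in $n$ and $b$, with constants that depend only on $L$,
$m$ and $\Delta_F$.

\section{Algorithm and Convergence}
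\label{sec:algorithm}

We recall the algorithm, state the two convergence theorems, and then specialize
them to self-adaptive methods.

\subsection{The SVRAMD Algorithm}

Algorithm~\ref{alg:svramd} is SVRAMD with its inner steps numbered consecutively.
A \emph{round} is a block of steps that share one snapshot $y_\tau$. For $N=TK$
this is the double loop of \citet{LWZC}, whose iterate $y^t_k$ is our
$y_{(t-1)K+k}$. For other $N$ the last round is cut short.

\begin{algorithm}[ht]
\caption{SVRAMD \citep{LWZC}}
\label{alg:svramd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $y_1$, number of steps $N$, round length $K$, step
size $\alpha$, sizes $B,b\in[n]$
\FOR{$k=1$ \textbf{to} $N$}
  \IF{$K$ divides $k-1$}
    \STATE Set $\tau=k$, draw a batch $\mathcal I$ of size $B$, and set
    $g=\nabla f_{\mathcal I}(y_\tau)$
  \ENDIF
  \STATE Draw a mini-batch $\mathcal J_k$ of size $b$
  \STATE $v_k=\nabla f_{\mathcal J_k}(y_k)-\nabla f_{\mathcal J_k}(y_\tau)+g$
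  \STATE Choose $\psi_k$ and set $y_{k+1}=P_k(v_k)$
\ENDFOR
\STATE \textbf{Return} $y_{k^*}$ with $k^*$ uniform on $[N]$; under the P-L
condition, return $y_{N+1}$
\end{algorithmic}
\end{algorithm}

All draws are independent, and each batch or mini-batch is a uniformly random
subset of $[n]$ of the given size. The function $\psi_k$ may depend in any way on
the draws made so far, including $\mathcal J_k$. There are finitely many outcomes,
so every expectation below is finite. We write $\sigma_B^2=\sigma^2/B$ if $B<n$,
and $\sigma_B^2=0$ if $B=n$.

\subsection{Nonconvex Nonsmooth Convergence}

The following is the main theorem of \citet{LWZC}, with explicit constants.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:variance} hold. For any $b\in[n]$, run
Algorithm~\ref{alg:svramd} with
\[
  \alpha=\frac mL,\qquad
  B=n\wedge\Big\lceil\frac{20\sigma^2}{m^2\epsilon}\Big\rceil,\qquad
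  K=\big\lfloor\sqrt{b/20}\big\rfloor\vee1 .
\]
Then for every $N\ge1$,
\begin{equation}
\label{eq:main}
  \E\|G_{k^*}\|^2\le\frac{7L\Delta_F}{m^2N}+\frac{7\sigma_B^2}{m^2}.
\end{equation}
For $N=\lceil14L\Delta_F/(m^2\epsilon)\rceil$ the output is $\epsilon$-stationary,
and the SFO complexity is
\[
  O\left(\frac{n}{\epsilon\sqrt b}\wedge\frac{\sigma^2}{\epsilon^2\sqrt b}
  +\frac b\epsilon\right).
\]
\end{theorem}

\noindent\textbf{Remarks.}
Appendix~\ref{app:main} contains the whole proof. The original bound has $8$ and
$10$ in place of the two $7$'s in \eqref{eq:main}.

The output is uniform over all inner iterates. This is the average that the proof
of \citet{LWZC} bounds, and it is the output of their Algorithms~3 and~4. The
return line of their Algorithm~2 instead samples a snapshot. We regard that line
as a misprint, because with it the theorem would be false
(Appendix~\ref{app:output}).

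Substituting a moderate mini-batch size recovers their corollary.

\begin{corollary}
In Theorem~\ref{thm:main}, fix $\sigma$ and let
$b=\lceil\epsilon^{-2/3}\rceil\le n$. Then the SFO complexity is
$O(\epsilon^{-5/3})$.
\end{corollary}

\subsection{Convergence under the Generalized P-L Condition}

\begin{theorem}
\label{thm:PL}
Let Assumptions~\ref{as:convex}--\ref{as:variance} and the generalized P-L
condition hold, with $L/(m^2\mu)\ge\sqrt n$. For any $b\in[n]$, run
Algorithm~\ref{alg:svramd} with
\[
  \alpha=\frac mL,\qquad
  B=n\wedge\Big\lceil\frac{10\sigma^2}{m^2\mu\epsilon}\Big\rceil,\qquad
  K=\big\lfloor\sqrt{b/32}\big\rfloor\vee1 .
\]
Then for every $N\ge1$,
\begin{equation}
\label{eq:PL}
  \E F(y_{N+1})-F^*\le\Big(1-\frac{m^2\mu}{4L}\Big)^N\Delta_F
  +\frac{4\sigma_B^2}{m^2\mu}.
\end{equation}
For $\epsilon\le\Delta_F$ and
$N=\lceil\frac{4L}{m^2\mu}\log\frac{2\Delta_F}{\epsilon}\rceil$ this is at most
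$\epsilon$, and the SFO complexity is
\[
  O\left(\Big(n\wedge\frac{\sigma^2}{\mu\epsilon}\Big)\frac1{\mu\sqrt b}
  \log\frac1\epsilon+\frac b\mu\log\frac1\epsilon\right).
\]
\end{theorem}

\noindent\textbf{Remarks.}
The proof is in Appendix~\ref{app:PL}. Half of the descent term produces the
contraction, and the other half pays for the variance. The contraction factor is
the same as in \citet{LWZC}.

\subsection{Self-Adaptive Algorithms}

Variance reduced AdaGrad uses $\psi_k(u)=\frac12\langle u,H_ku\rangle$ with
$H_k=mI+\operatorname{diag}\big(\sum_{j\le k}v_j^2\big)^{1/2}$, where squares are
taken coordinatewise. RMSProp replaces the sum by a moving average. Both satisfy
Assumption~\ref{as:convex}, so the theorems apply as stated.

Here it matters that $\psi_k$ may depend on $v_k$. The original proof discards
$\langle v_k-\nabla f(y_k),G_k\rangle$ as having conditional mean zero. That step
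needs repair for these metrics, since $G_k$ then depends on $\mathcal J_k$. It also
needs repair when $B<n$, since given the earlier draws the mean of
$v_k-\nabla f(y_k)$ is $g-\nabla f(y_\tau)$. This inner product does not occur in
our argument.

\section{Conclusions}

The convergence of SVRAMD follows from the quadratic growth of a strongly convex
function, the variance of a sample mean, and Cauchy--Schwarz along the path through
the exact mirror steps. Measuring progress on that path removes the conversions
that made up most of the earlier proof, without changing the hypotheses, the
parameters or the rates. Lemma~\ref{lem:descent} uses nothing about the estimator,
so it may also shorten the analysis of other variance reduced methods with adaptive
metrics.

\appendix

\section{Convergence of SVRAMD in the Nonconvex Nonsmooth Problem}
\label{app:main}

Let $e_k=v_k-\nabla f(y_k)$, and recall that
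$r_k=\|y_k-z_k\|^2+\|z_k-y_{k+1}\|^2$. Both theorems have $\alpha=m/L$ and
$K(K-1)\le b/20$, and the lemmas use nothing else about the parameters.

\subsection{Auxiliary Lemmas}

We need two textbook facts.

\begin{itemize}
\item[(a)] \emph{If $u^*$ minimizes an $L$-strongly convex function $\phi$ over
$\X$, then $\phi(u^*)\le\phi(u)-\frac L2\|u-u^*\|^2$ for all $u\in\X$.}
Indeed, comparing $u^*$ with $u^*+\theta(u-u^*)$ gives
$0\le\theta(\phi(u)-\phi(u^*))-\frac L2\theta(1-\theta)\|u-u^*\|^2$. Divide by
$\theta$ and let $\theta\downarrow0$.

\item[(b)] \emph{If $a_1,\dots,a_n$ have mean $\bar a$, their average
$a_{\mathcal J}$ over a uniformly random subset of size $q$ has mean $\bar a$, and}
\[
  \E\|a_{\mathcal J}-\bar a\|^2\le\frac1{qn}\sum_i\|a_i-\bar a\|^2
  \le\frac1{qn}\sum_i\|a_i\|^2 .
\]
Indeed, on expanding the square the diagonal terms give the middle expression. The
cross terms give a nonnegative multiple of
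$\sum_{i\ne j}\langle a_i-\bar a,a_j-\bar a\rangle=-\sum_i\|a_i-\bar a\|^2$.
\end{itemize}

\begin{lemma}
\label{lem:descent}
For every $k$ and every outcome of the draws,
\[
  F(y_{k+1})\le F(y_k)-\frac L4\,r_k+\frac1L\|e_k\|^2 .
\]
\end{lemma}

\begin{proof}
Consider
\[
  M(u)=f(y_k)+\langle\nabla f(y_k),u-y_k\rangle+h(u)+\frac LmB_{\psi_k}(u,y_k).
\]
By Assumption~\ref{as:convex}, $M$ is $L$-strongly convex and its last term is at
least $\frac L2\|u-y_k\|^2$. Since $f$ is $L$-smooth, $F\le M$, with equality at
$y_k$. The point $y_{k+1}$ minimizes $M+\langle e_k,\cdot\rangle$, and $z_k$
minimizes $M$. Applying (a) to these two functions in turn,
\begin{align*}
  F(y_{k+1})\le M(y_{k+1})
  &\le M(z_k)-\frac L2\|z_k-y_{k+1}\|^2+\langle e_k,z_k-y_{k+1}\rangle\\
  &\le F(y_k)-\frac L2\,r_k+\langle e_k,z_k-y_{k+1}\rangle .
\end{align*}
The inner product is at most
$\|e_k\|\sqrt{r_k}\le\frac1L\|e_k\|^2+\frac L4r_k$.
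\end{proof}

\begin{lemma}
\label{lem:error}
For every round $R$ and every step $k\in R$,
\[
  \E\|e_k\|^2\le\sigma_B^2+\frac{L^2}{10K}\sum_{j\in R}\E r_j .
\]
\end{lemma}

\begin{proof}
Let $y_\tau$ be the snapshot of $R$, and put
$a_i=\nabla f_i(y_k)-\nabla f_i(y_\tau)$. Then
\[
  e_k=\big(g-\nabla f(y_\tau)\big)+\big(a_{\mathcal J_k}-\bar a\big).
\]
Given the draws before $\mathcal J_k$, the first bracket is fixed and the second
has mean zero, so their mean squares add. Apply (b) to each bracket, conditionally
on the draws before $\mathcal I$ and $\mathcal J_k$ respectively. The first bracket
vanishes if $B=n$, so Assumptions~\ref{as:variance} and~\ref{as:smooth} give
\begin{equation}
\label{eq:var}
  \E\|e_k\|^2\le\sigma_B^2+\frac{L^2}{b}\,\E\|y_k-y_\tau\|^2 .
\end{equation}
The path $y_\tau\to z_\tau\to y_{\tau+1}\to\cdots\to z_{k-1}\to y_k$ has at most
$2(K-1)$ legs, and their squared lengths add up to $r_\tau+\dots+r_{k-1}$. By
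Cauchy--Schwarz,
\[
  \|y_k-y_\tau\|^2\le2(K-1)\sum_{j\in R}r_j\le\frac{b}{10K}\sum_{j\in R}r_j .
  \qedhere
\]
\end{proof}

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Lemma~\ref{lem:descent} over $k\in[N]$, take expectations and insert
Lemma~\ref{lem:error}. Since a round has at most $K$ steps and
$F(y_{N+1})\ge F^*$,
\[
  \Big(\frac L4-\frac L{10}\Big)\sum_{k=1}^N\E r_k
  \le\Delta_F+\frac{N\sigma_B^2}{L}.
\]
Now $\frac14-\frac1{10}\ge\frac17$ and
$r_k\ge\|y_k-z_k\|^2=\frac{m^2}{L^2}\|G_k\|^2$, which proves \eqref{eq:main}. For
the stated $N$ and $B$, its right side is at most
$\frac\epsilon2+\frac{7\epsilon}{20}<\epsilon$.

It remains to count the SFO calls. As $N=O(1/\epsilon)$ and $K\ge\sqrt{b/80}$,
their number is at most
\[
  \lceil N/K\rceil B+2Nb\le B+O\Big(\frac{B}{\epsilon\sqrt b}+\frac b\epsilon\Big),
  \qquad\text{where } B=O\Big(n\wedge\frac{\sigma^2}{\epsilon}\Big).
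\]
The lone term $B$ is at most $B/(\epsilon\sqrt b)$ if $b\le\epsilon^{-2}$.
Otherwise $B\le\epsilon^{-3}\le b/\epsilon$ for small $\epsilon$. This gives
\eqref{eq:rate}.
\end{proof}

\section{Convergence of SVRAMD under the P-L Condition}
\label{app:PL}

\begin{proof}[Proof of Theorem~\ref{thm:PL}]
Put
\[
  \gamma=1-\frac{m^2\mu}{4L},\qquad
  \delta_k=\E F(y_k)-F^*-\frac{4\sigma_B^2}{m^2\mu},
\]
and note that $(1-\gamma)\cdot4\sigma_B^2/(m^2\mu)=\sigma_B^2/L$. The P-L condition
gives
$\frac L8r_k\ge\frac{m^2}{8L}\|G_k\|^2\ge(1-\gamma)(F(y_k)-F^*)$. Hence
Lemmas~\ref{lem:descent} and~\ref{lem:error} show that, for each step $k$ of a
round $R$,
\[
  \delta_{k+1}\le\gamma\,\delta_k-\frac L8\,\E r_k
  +\frac{L}{10K}\sum_{j\in R}\E r_j .
\]
Unroll this over $R=\{\tau,\dots,\tau+q-1\}$, where $q\le K$. Since
$1-\gamma\le1/(4\sqrt n)$ and $K-1\le\sqrt{n/32}$, Bernoulli's inequality places
all the weights $1,\gamma,\dots,\gamma^{q-1}$ in $[\frac45,1]$. Therefore
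\[
  \delta_{\tau+q}\le\gamma^q\delta_\tau
  -\Big(\frac45\cdot\frac L8-\frac L{10}\Big)\sum_{j\in R}\E r_j
  =\gamma^q\delta_\tau .
\]
Chaining the rounds gives $\delta_{N+1}\le\gamma^N\delta_1\le\gamma^N\Delta_F$,
which is \eqref{eq:PL}.

For the stated $N$ and $B$, the right side of \eqref{eq:PL} is at most
$\frac\epsilon2+\frac{2\epsilon}5<\epsilon$. Moreover
$K\le\sqrt n\le L/(m^2\mu)\le N$, so there are at most $2NB/K+2Nb$ SFO calls. The
complexity follows from $N=O(\mu^{-1}\log\frac1\epsilon)$ and $K\ge\sqrt{b/128}$.
\end{proof}

\section{The Output Rule}
\label{app:output}

We show that \eqref{eq:rate} cannot hold for a uniformly random snapshot. Take
$\X=\mathbb R$, $h=0$, $\psi_k(x)=x^2/2$, $y_1=1$ and $f_i(x)=x^2/2+(-1)^ix$, where
$n\ge20/\epsilon$ is even. Then $L=m=\sigma=1$, $\Delta_F=\frac12$ and $G_1=1$.

A snapshot chosen uniformly from $T$ rounds is the first one with probability
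$1/T$, so $\epsilon$-stationarity forces $T\ge1/\epsilon$. The batches alone then
cost $TB\ge20/\epsilon^2$ calls, whereas \eqref{eq:rate} is $O(\epsilon^{-5/3})$
for $b=\lceil\epsilon^{-2/3}\rceil$.

\end{document}
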